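# ALTERNATING CQ-ALGORITHMS WITH OSCILLATING STEPS: AVERAGING AND A CRITERION FOR WEAK CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider real Hilbert spaces $H_1,H_2,H_3$, nonempty closed convex sets $C\subset H_1$, $Q\subset H_2$, and linear operators $A:H_1\to H_3$, $B:H_2\to H_3$ with $\|A\|^2,\|B\|^2\le\lambda$. For the split equality problem

$$(SEP)\qquad x\in C,\quad y\in Q,\quad Ax=By,$$

Moudafi proposed the iteration

$$(ACQA)\qquad\begin{cases}x_{k+1}=P_C(x_k-\gamma_kA^*(Ax_k-By_k)),\\ y_{k+1}=P_Q(y_k+\gamma_kB^*(Ax_{k+1}-By_k)),\end{cases}$$

and proved weak convergence on solvable problems for nondecreasing steps in a compact subinterval of $(0,1/\lambda)$. We consider steps in a compact subinterval of $(0,2/\lambda)$ whose fluctuations within dyadic blocks obey an explicit summability condition. For such steps, (ACQA) converges weakly on all solvable problems **if and only if** the sequence of block means is the sum of a sequence of bounded variation and a square summable sequence.

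In particular, let a constant step be perturbed, within this range, with nonincreasing amplitude $\delta_k$. All such perturbations are harmless exactly when $\sum\delta_k^2/k<\infty$. Perturbations with enough cancellation, such as alternating signs, need only $\sum\delta_k^4/k<\infty$, and the exponent $4$ is optimal for that class as a whole.

*Mathematics Subject Classification.* 47J25, 65K10, 90C25.

*Key words and phrases.* Split equality problem, alternating CQ-algorithm, variable steps, averaging, weak convergence.

## 1. Introduction and Preliminaries

Problem (SEP) extends the split feasibility problem of Censor and Elfving [6], and (ACQA) is the corresponding alternating form of Byrne's CQ-algorithm [5]. Moudafi's convergence theorem [10, Theorem 2.1] rests on a Lyapunov function that contains $\gamma_k$, which is why it requires monotone steps. Our purpose is to find out how much regularity of the steps is really needed.

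We first recall the closest work. Attouch, Bolte, Redont and Soubeyran [1] studied alternating proximal minimization with the same quadratic coupling. In finite dimensions, Chen, Li, Liu and Ye [7] proved convergence of two-block proximal descent with fixed proximal terms, and Bolte, Sabach and Teboulle [4] treated bounded orbits with variable steps under the Kurdyka–Łojasiewicz property. Yu and Wang [12] modified (ACQA) so that the operator norms need not be known. The usual tool for a varying Lyapunov function is the variable metric quasi-Fejér theory of Combettes and Vũ [8], where the increases of the metric must be summable. The steps admitted below may have infinite variation, and the proof exploits cancellation between them.

Fix $\lambda>0$. The iteration starts at $k=1$ from an arbitrary point, and we always assume

$$0<\underline\gamma\le\gamma_k\le\bar\gamma<2/\lambda. \tag{1.1}$$

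Let $\Gamma$ be the set of minimizers of $\|Ax-By\|$ on $C\times Q$. It is the solution set of (SEP) whenever (SEP) is solvable. We call $(\gamma_k)$ *admissible* if (ACQA) converges weakly to a point of $\Gamma$ for all starting points and all data with $\|A\|^2,\|B\|^2\le\lambda$ and $\Gamma\ne\emptyset$.

Put $I_n=\{k:2^n\le k<2^{n+1}\}$. For $n\ge1$ let $L_n=\lceil 2^n/n\rceil$ and

$$m_n=2^{-n}\sum_{k\in I_n}\gamma_k,\qquad s_n^2=2^{-n}\sum_{k\in I_n}(\gamma_k-m_n)^2,\qquad \omega_n=\max_{2^{n-1}\le k<2^{n+2}}|\gamma_k-m_n|,$$

$$\tilde s_n^{\,2}=2^{-n}\sum_{l\in\mathbb Z}\Big(\frac1{L_n}\sum_{k\in I_n,\ l-L_n\le k<l}(\gamma_k-m_n)\Big)^2 .$$

Thus $\tilde s_n$ is what remains of the standard deviation $s_n$ after a moving average. We have $\tilde s_n\le s_n\le\omega_n$. Write $BV$ for the real sequences with $\sum|b_{n+1}-b_n|<\infty$. Our conditions on the fluctuations and on the means are

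$$(F)\quad\sum_n\big(\tilde s_n^{\,2}+s_n^2\omega_n^2\big)<\infty,\qquad\qquad (M)\quad (m_n)\in BV+\ell^2 .$$

Condition (F) holds if $(s_n)\in\ell^2$. It also holds if $(\omega_n)\in\ell^4$ and $(\tilde s_n)\in\ell^2$.

Section 2 proves that (F) and (M) imply admissibility. Section 3 proves that (M) is necessary under (F), and that the fourth order in (F) is sharp. Section 4 treats concrete step rules. Throughout, constants in $O(\cdot)$ depend only on $\underline\gamma,\bar\gamma,\lambda$, unless they refer to a given step rule in Section 4.

## 2. Convergence of the alternating CQ-algorithm

**Theorem 2.1.** *Suppose that $\|A\|^2,\|B\|^2\le\lambda$, that $\Gamma\neq\emptyset$, and that the steps satisfy (1.1), (F) and (M). Then the sequence $(x_k,y_k)$ generated by (ACQA) converges weakly to some $(\bar x,\bar y)\in\Gamma$. Moreover,*

$$\|Ax_k-By_k-(A\bar x-B\bar y)\|=o(k^{-1/2}),\qquad \sum_k k\big(\|x_{k+1}-x_k\|^2+\|y_{k+1}-y_k\|^2\big)<\infty .$$

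We begin with estimates that use neither (F) nor (M). For $z=(x,y)$ write $Az=Ax$ and $Bz=By$, so that $\|Az\|^2+\|Bz\|^2\le\lambda\|z\|^2$. Let

$$G=A-B,\qquad f(z)=\tfrac12\|Gz\|^2,\qquad z_k=(x_k,y_k),\qquad \Delta_k=z_{k+1}-z_k .$$

Fix $z^*\in\Gamma$ and set

$$f_k=f(z_k)-f(z^*),\qquad D_k=\|z_k-z^*\|^2,\qquad U_k=\|A(z_k-z^*)\|^2,$$

$$\hat D_n=D_{2^n},\qquad \hat U_n=U_{2^n},\qquad E_n=2^nf_{2^{n-1}}.$$

Optimality of $z^*$ gives $\|G(z_k-z^*)\|^2\le2f_k$ for $k\ge2$.

Let $z\in C\times Q$ and $d=z-z_{k+1}$. Add the variational inequalities of the two projections and use
$$Ax_{k+1}-By_k=Gz_k+A\Delta_k=Gz_{k+1}+B\Delta_k.$$
This gives

$$\gamma_k^{-1}\langle\Delta_k,d\rangle-\langle A\Delta_k,Ad\rangle+\langle B\Delta_k,Gd\rangle\ge f(z_{k+1})-f(z)+\tfrac12\|Gd\|^2. \tag{2.1}$$

By (1.1), the operators $W_\gamma=\gamma^{-1}I-\frac12(A^*A+B^*B)$ on $H_1\times H_2$ are uniformly positive definite for $\gamma\in[\underline\gamma,\bar\gamma]$. When $z_k\in C\times Q$, in particular for $k\geq 2$, the choice $z=z_k$ yields

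$$f_k-f_{k+1}\ge\langle W_{\gamma_k}\Delta_k,\Delta_k\rangle. \tag{2.2}$$

Hence, for $n\ge2$,

$$\sum_{k\ge2^{n-1}}\|\Delta_k\|^2=O(2^{-n}E_n),\qquad\sum_{k\in I_n}\|\Delta_k\|=O(\sqrt{E_n}). \tag{2.3}$$

Taking $z=z^*$ in (2.1), and using $2\langle B\Delta_k,Gd\rangle-\|Gd\|^2\le\|B\Delta_k\|^2$ and $\gamma_k\lambda<2$, we get

$$D_{k+1}-D_k+2\gamma_kf_{k+1}\le\gamma_k(U_{k+1}-U_k)+\|\Delta_k\|^2. \tag{2.4}$$

The next lemma allows us to replace $\gamma_k$ on the right by its block mean. Put

$$\alpha_n=\tilde s_n+s_n(\omega_n+n^{-1/2}).$$

Under (F) we have $(s_n)\in\ell^4$, so $\sum s_n^2/n<\infty$ and $(\alpha_n)\in\ell^2$.

**Lemma 2.2.** *Assume (1.1), $\|A\|^2,\|B\|^2\le\lambda$ and $z^*\in\Gamma$. For all large $n$,*

$$\sum_{k\in I_n}\gamma_k(U_{k+1}-U_k)=m_n(\hat U_{n+1}-\hat U_n)+O\Big(\alpha_n\sqrt{\hat D_nE_n}+s_nE_n\Big).$$

*Proof.* Write $L=L_n$, $F=2^{-n}E_n$, $d_k=z_{k+1+L}-z_{k+1}$ and $\bar\Delta_k=d_k/L$. We first show that the increments are close to their moving averages:

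$$\sum_{k\in I_n}\|\Delta_k-\bar\Delta_k\|^2=O\big((\omega_n^2+1/n)F\big). \tag{2.5}$$

Each of $I_{n-1}$ and $I_{n+1}$ contains at least a constant times $n$ disjoint windows of $L+1$ indices. We can therefore choose windows $[i,i+L]\subset I_{n-1}$ and $[j,j+L]\subset I_{n+1}$ with

$$f_i-f_{i+L+1}=O(F/n),\qquad f_j-f_{j+L+1}=O(F/n).$$

By (2.2), the sum of $\|\Delta_k\|^2$ over these two windows is $O(F/n)$. Below, $\sum'$ denotes summation over $i\le k<j$.

With $z=z_{k+1+L}$, inequality (2.1) can be rewritten as

$$\langle W_{\gamma_k}\Delta_k,d_k\rangle\ge f_{k+1}-f_{k+1+L}+\tfrac12\|Gd_k\|^2+\tfrac12\langle G\Delta_k,Ad_k\rangle-\tfrac12\langle B\Delta_k,Gd_k\rangle. \tag{2.6}$$

Expand $\sum'\langle G\Delta_k,Ad_k\rangle$ and $\sum'\langle Gd_k,A\Delta_{k+1+L}\rangle$ into terms $\langle G\Delta_k,A\Delta_l\rangle$ with $1\le l-k\le L$. The expansions agree except for pairs $(k,l)$ lying in one of the two windows. By Cauchy–Schwarz, the two sums differ by $O(LF/n)$. Furthermore,

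$$\tfrac12\|Gd_k\|^2+\tfrac12\langle Gd_k,A\Delta_{k+1+L}-B\Delta_k\rangle\ge-\tfrac18\|A\Delta_{k+1+L}-B\Delta_k\|^2,$$

and the right sides sum to $O(F)$. Sum (2.6), divide by $L$, and use $1/L=O(1/n)$, the monotonicity of $(f_k)$ and (2.2). We obtain

$${\sum}'\langle W_{\gamma_k}\Delta_k,\bar\Delta_k\rangle\ge f_{i+L}-f_j-O(F/n)\ge{\sum}'\langle W_{\gamma_k}\Delta_k,\Delta_k\rangle-O(F/n).$$

Let $W=W_{m_n}$ and $\|z\|_W^2=\langle Wz,z\rangle$. Then $\|W_{\gamma_k}-W\|=O(\omega_n)$ for $i\le k<j$, and Jensen's inequality gives $\sum'\|\bar\Delta_k\|_W^2\le\sum'\|\Delta_k\|_W^2+O(F/n)$. Consequently,

$$\begin{aligned}{\sum}'\|\Delta_k-\bar\Delta_k\|_W^2&=2{\sum}'\langle W\Delta_k,\Delta_k-\bar\Delta_k\rangle+{\sum}'\big(\|\bar\Delta_k\|_W^2-\|\Delta_k\|_W^2\big)\\&\le O(\omega_n){\sum}'\|\Delta_k\|\,\|\Delta_k-\bar\Delta_k\|+O(F/n).\end{aligned}$$

Young's inequality and (2.3) now give (2.5).

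Put $e_k=\gamma_k-m_n$ on $I_n$ and $e_k=0$ elsewhere. By (2.3), (2.5) and Cauchy–Schwarz,

$$\sum_ke_k\Delta_k=\sum_ke_k(\Delta_k-\bar\Delta_k)+\sum_l\Big(\frac1L\sum_{k=l-L}^{l-1}e_k\Big)\Delta_l=O(\alpha_n\sqrt{E_n}).$$

For $k\in I_n$, (2.3) also gives

$$U_{k+1}-U_k=2\langle A(z_{2^n}-z^*),A\Delta_k\rangle+O(\sqrt{E_n}\,\|\Delta_k\|). \tag{2.7}$$

Multiply by $e_k$ and sum. Since $\sum|e_k|\|\Delta_k\|=O(s_n\sqrt{E_n})$, the lemma follows. □

*Proof of Theorem 2.1.* Choose $(b_n)\in BV$ with $(m_n-b_n)\in\ell^2$. After truncation we may assume $b_n\in[\underline\gamma,\bar\gamma]$. Let $\mu=\underline\gamma/2$. Then $\sum_{k\in I_n}2\gamma_kf_{k+1}\ge\mu E_{n+2}$, and (2.7) gives $\hat U_{n+1}-\hat U_n=O\big((\hat D_nE_n)^{1/2}+E_n\big)$.

Sum (2.4) over $I_n$ and apply Lemma 2.2. For large $n$,

$$\begin{aligned}\hat D_{n+1}-\hat D_n-b_n(\hat U_{n+1}-\hat U_n)+\mu E_{n+2}&\le O(\alpha_n+|m_n-b_n|)\sqrt{\hat D_nE_n}+o(1)E_n\\&\le\tfrac\mu2E_n+O\big(\alpha_n^2+|m_n-b_n|^2\big)\hat D_n .\end{aligned}$$

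Thus $V_n=\hat D_n-b_{n-1}\hat U_n+\mu(E_n+E_{n+1})$ satisfies

$$V_{n+1}+\tfrac\mu2E_n\le V_n+O\big(\alpha_n^2+|m_n-b_n|^2+|b_n-b_{n-1}|\big)\hat D_n. \tag{2.8}$$

We next bound $V_n$ from below. Let $\vartheta=1-\bar\gamma\lambda/2>0$. The identity
$$2\|Az\|^2=\|Az\|^2+\|Bz\|^2+\langle Gz,Az+Bz\rangle$$
and Young's inequality give

$$\|z\|^2-b\|Az\|^2\ge\tfrac\vartheta2\|z\|^2-O(\|Gz\|^2)\qquad(0\le b\le\bar\gamma). \tag{2.9}$$

Since $\|G(z_{2^n}-z^*)\|^2\le2^{-n}E_{n+1}$, we get $V_n\ge\frac\vartheta2\hat D_n$ for large $n$.

The coefficients of $\hat D_n$ in (2.8) are summable. It follows that $(V_n)$ converges, that $(\hat D_n)$ is bounded, and that $\sum E_n<\infty$. In particular, $kf_k\to0$, and $\sum k\|\Delta_k\|^2<\infty$ by (2.3).

We conclude with Opial's argument [11]. Let $J(z)=\|z\|^2-(\lim b_n)\|Az\|^2$. We have shown that $J(z_{2^n}-z^*)$ converges for every $z^*\in\Gamma$. Let $z',z''$ be weak cluster points of $(z_{2^n})$. They lie in $\Gamma$ by weak lower semicontinuity, so $Gz'=Gz''$.

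The function $z\mapsto J(z-z')-J(z-z'')$ is continuous and affine, and it converges along $(z_{2^n})$. Its values at $z'$ and $z''$ therefore coincide, which means that $J(z'-z'')=0$. By (2.9), $z'=z''$. Hence $(z_{2^n})$ converges weakly. The second estimate in (2.3) extends this to the whole sequence. □

## 3. From sufficiency to necessity

**Theorem 3.1.** *Suppose that the steps satisfy (1.1) and (F). Then they are admissible if and only if (M) holds. If (M) fails, (ACQA) has an unbounded orbit for a solvable problem (SEP) in separable spaces, with $C$ a closed convex cone and $Q=H_2$.*

The next result shows that the fourth order in (F) is sharp, even when all block means are equal.

**Theorem 3.2.** *Let $0<\gamma<2/\lambda$, and let $(\delta_n)_{n\ge0}$ be nonnegative and nonincreasing, with $\delta_0<\min(\gamma,2/\lambda-\gamma)$. Put $M_n=2^{\lfloor n/2\rfloor}$ and*

$$\gamma_k=\gamma+(-1)^{\lfloor k/M_n\rfloor}\delta_n\qquad(k\in I_n).$$

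*These steps are admissible if and only if $\sum\delta_n^4<\infty$. Otherwise there is a solvable problem (SEP) with an orbit satisfying $\|z_k\|\to\infty$.*

Both theorems follow from one construction. The idea of making projections follow a curve that generates a cone is Hundal's [9]. The Gaussian curve below, and its use in such cones, come from Bauschke and Tung [2, 3]. Those examples converge weakly. We couple two Gaussian curves and vary their amplitudes and speeds so that changes of the step increase the norm.

Let $a>0$ be small, depending only on $\underline\gamma,\bar\gamma,\lambda$. Constants in $O(\cdot)$ do not depend on $a$. Put $t_k=a^{-3}+\sum_{j<k}\gamma_j$ and $\sigma_1=\log t_1$. Consider smooth functions $c,w,\kappa$ on $[\sigma_1,\infty)$ such that

$$\begin{gathered}0<c\le a,\qquad |c'|+|c''|\le2ac,\qquad \int c^2<\infty,\\ \tfrac14\le w\le\tfrac25,\qquad|w'|+|w''|\le2ac,\qquad \tfrac18\le\kappa\le\tfrac38,\qquad|\kappa'|\le a.\end{gathered} \tag{3.1}$$

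**Proposition 3.3.** *Under (1.1) and (3.1), there are data in separable spaces with $\|A\|^2=\|B\|^2=a$, $C$ a closed convex cone and $Q=H_2$, an orbit of (ACQA), and numbers $\sigma_1<\sigma_2<\cdots$ with the following properties. We take $z^*=0$.*

*(a) $\sigma_k=\log t_k+O(a)$ and $\sigma_{k+1}-\sigma_k=(1+O(a))\gamma_k/t_k$.*

*(b) $D_k>0$, $D_{k+1}/D_k=1+O(1/k)$, and*

$$\frac{U_k}{D_k}=aw(\sigma_k)+O(1/k),\qquad f_k=O\Big(\frac{c(\sigma_k)^2}kD_k\Big),\qquad D_{k+1}-D_k=\gamma_k(U_{k+1}-U_k)+O(f_k).$$

*(c) There is a smooth function $v(\sigma,\gamma)$, for $\gamma\in[\underline\gamma,\bar\gamma]$, with*

$$v=(1+O(a))e^{-\sigma},\qquad\partial_\sigma v=O(v),\qquad\partial_\gamma v=a(\kappa+O(a))e^{-\sigma},$$

*such that $\sum|\gamma_{k+1}-\gamma_k|/k<\infty$ implies $\sum|\sigma_{k+1}-\sigma_k-\gamma_kv(\sigma_k,\gamma_k)|<\infty$.*

*Proof.* **The data.** The curve $u(\theta)=e^{-\theta^2/2}(\theta^j/\sqrt{j!})_{j\ge0}$ in $\ell^2$ satisfies $\langle u(\theta),u(\theta+h)\rangle=e^{-h^2/2}$. By differentiation,

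$$\|u\|=\|u'\|=1,\qquad\|u''\|=\sqrt3,\qquad\langle u'(\theta),u(\theta+h)\rangle=he^{-h^2/2}.$$

Define positive functions $T,q,p$ and angles $\theta_1,\theta_2$ vanishing at $\sigma_1$ by

$$T=\sqrt{2/a}\;c\,e^{-\sigma/2},\quad q^2=\frac w{1-w},\quad p^2=1-q^2-T^2,\quad\theta_1'=\frac{c\sqrt{1-2\kappa}}p,\quad\theta_2'=\frac{c\sqrt\kappa}q .$$

In $H_1=H_3=\ell^2\times\ell^2\times\mathbb R$ consider the curve of unit vectors

$$X=(p\,u(\theta_1),\ q\,u(\theta_2),\ T).$$

Let $C$ be the closed convex cone generated by this curve. Let $\pi$ be the projection onto the second factor, and $\mathbf e=(0,0,1)$. Take

$$Q=H_2=\pi H_1,\qquad Ax=\sqrt a\,(\pi x+\langle x,\mathbf e\rangle\mathbf e),\qquad By=\sqrt a\,y.$$

We have $e^{-\sigma}\le a^3$, $T'=-(\frac12+O(a))T$ and $T''=(\frac14+O(a))T$. The first two derivatives of $p,q,T$ are $O(ac)$. Hence

$$X'=c\big(\sqrt{1-2\kappa}\,u'(\theta_1),\sqrt\kappa\,u'(\theta_2),0\big)+O(ac),\qquad X''=O(ac),$$

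$$\|X'\|^2=(1-\kappa+O(a))c^2,\qquad\langle\pi X',X\rangle=O(ac),\qquad -aTT'=(1+O(a))c^2e^{-\sigma}.$$

Let $\Pi(\sigma)$ be the orthogonal projection onto the span of the orthogonal vectors $X,X'$. Put $K=\pi\Pi\pi$ and $\varphi=-aT\pi\Pi\mathbf e$. Then $0\le K\le I$, $K'=O(1)$, $\varphi'=O(ce^{-\sigma})$, and

$$K\pi X'=\frac\kappa{1-\kappa}\pi X'+O(ac),\qquad\varphi=e^{-\sigma}\Big(\frac{\pi X'}{1-\kappa}+O(ac)\Big). \tag{3.2}$$

**The candidate orbit.** We construct points $x_k=\rho_kX(\sigma_k)$ with $\rho_k>0$, and define $y_{k+1}$ by the second line of (ACQA). Equivalently,

$$\pi x_{k+1}-y_{k+1}=(1-a\gamma_k)\big(\pi x_k-y_k+\pi(x_{k+1}-x_k)\big). \tag{3.3}$$

In this part, functions without an argument are evaluated at $\sigma=\sigma_k$. Put

$$\ell_k=\frac{a(\pi x_k-y_k)}{\rho_k},\qquad g_k=\ell_k+aT\mathbf e,\qquad\eta_k=\frac{\|\ell_k-e^{-\sigma}\pi X'\|}{ce^{-\sigma}} .$$

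Then $A^*(Ax_k-By_k)=\rho_kg_k$. Take $\rho_1=1$ and choose $y_1$ so that $\eta_1=0$.

Suppose that $\eta_k\le1/4$. For $v\in[\frac12e^{-\sigma},\frac32e^{-\sigma}]$ and $\varsigma=\sigma+\gamma_kv$, Taylor's formula gives

$$\Big\langle\frac{X(\varsigma)-X}{\gamma_k}+g_k,X'(\varsigma)\Big\rangle=v\|X'\|^2+\langle g_k,X'\rangle+O(c^2e^{-2\sigma}). \tag{3.4}$$

The right side equals
$$(v-e^{-\sigma})\|X'\|^2+\langle\ell_k-e^{-\sigma}\pi X',X'\rangle+O(ac^2e^{-\sigma}),$$
so it has opposite signs at the two endpoints. Choose a zero $v_k$ of the left side and set

$$\sigma_{k+1}=\sigma_k+\gamma_kv_k,\qquad\rho_{k+1}=\rho_k\langle X-\gamma_kg_k,X(\sigma_{k+1})\rangle .$$

Then $v_k=(1+O(a+\eta_k))e^{-\sigma}$ and

$$\rho_{k+1}/\rho_k=1-\gamma_k\langle g_k,X\rangle+O(c^2e^{-2\sigma})=1+O\big((a+\eta_k)ce^{-\sigma}\big). \tag{3.5}$$

From (3.4) and (3.5), and then (3.3), we obtain

$$\frac{x_{k+1}-x_k}{\gamma_k\rho_k}=-\Pi g_k+O(ce^{-2\sigma}),$$

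$$\ell_{k+1}=(1-a\gamma_k)\big((I-a\gamma_kK)\ell_k+a\gamma_k\varphi\big)+O(ce^{-2\sigma}). \tag{3.6}$$

The affine map in (3.6) has Lipschitz constant at most $1-a\gamma_k$. By (3.2), it moves $e^{-\sigma}\pi X'$ by $O(a^2ce^{-\sigma})$. Passing from $\sigma_k$ to $\sigma_{k+1}$ changes both $e^{-\sigma}\pi X'$ and $ce^{-\sigma}$ by $O(ce^{-2\sigma})$. Thus

$$\eta_{k+1}\le(1-a\gamma_k)\eta_k+O(a^2).$$

The induction therefore continues, and $\eta_k=O(a)$ for all $k$. It follows that $e^{\sigma_{k+1}}-e^{\sigma_k}=(1+O(a))\gamma_k$, which proves (a).

**The candidate is an orbit.** Now let $\sigma=\sigma_{k+1}$ and

$$\nu=\frac{e^{\sigma}}{\gamma_k\rho_k}\big(x_{k+1}-x_k+\gamma_k\rho_kg_k\big),\qquad\Phi(\varsigma)=\langle\nu,X(\varsigma)\rangle .$$

By construction, $\Phi(\sigma)=\Phi'(\sigma)=0$. The first line of (ACQA) therefore holds as soon as $\Phi\ge0$ on $[\sigma_1,\infty)$. Write $\nu=N+\Lambda\mathbf e$ with $N\perp\mathbf e$. The preceding estimates give

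$$N=X'(\sigma)+\pi X'(\sigma)+O(ac(\sigma)),\qquad\Lambda=(1+O(a))ae^\sigma T(\sigma)>0.$$

For $\varsigma\le\sigma+10$,

$$\Phi''(\varsigma)=c(\sigma)c(\varsigma)\Big(\big(\tfrac12+O(a)\big)e^{(\sigma-\varsigma)/2}+O(a)\Big)>0,$$

so $\Phi\ge0$ on this range.

Let $\varsigma>\sigma+10$ and $\Theta=\int_\sigma^\varsigma c$. By (3.1), $\Theta\ge9c(\sigma)$. Suppose first that $\Theta\le\sqrt a$. The vectors $u'(\theta_i)$ then vary by $O(\sqrt a)$ on $[\sigma,\varsigma]$. The bounds on $\kappa$ give $\langle N,X'(r)\rangle\ge\frac13c(\sigma)c(r)$ on this interval. Therefore

$$\Phi(\varsigma)\ge-\Lambda T(\sigma)+\tfrac13c(\sigma)\Theta\ge(-2-O(a)+3)c(\sigma)^2>0.$$

Suppose next that $\Theta>\sqrt a$. For $j\le k+1$, the inner products of the first two components of $x_j$ with $u(\theta_1(\varsigma))$ and $u(\theta_2(\varsigma))$ are

$$\rho_jp(\sigma_j)e^{-(\theta_1(\varsigma)-\theta_1(\sigma_j))^2/2},\qquad\rho_jq(\sigma_j)e^{-(\theta_2(\varsigma)-\theta_2(\sigma_j))^2/2}.$$

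Both increase with $j$. Indeed, each exponent increases by at least a positive constant times $\sqrt a\,c(\sigma_j)e^{-\sigma_j}$, whereas by (3.5) the logarithm of its prefactor changes by $O(ac(\sigma_j)e^{-\sigma_j})$.

The vector $\pi x_1-y_1$ is a positive multiple of $\pi X'(\sigma_1)$. Its inner product with $X(\varsigma)$ is positive, because $q'+c\sqrt\kappa\,(\theta_2(\varsigma)-\theta_2)>0$ at $\sigma_1$. By (3.3), it follows that $\langle\pi x_k-y_k,X(\varsigma)\rangle\ge0$. Hence $\langle N,X(\varsigma)\rangle\ge0$, and $\Phi(\varsigma)\ge0$ in this case too.

**Proof of (b).** We have $y_k=\rho_k(\pi X(\sigma_k)-\ell_k/a)$ and $\ell_k=O(ce^{-\sigma_k})$. Thus, at $\sigma_k$,

$$D_k=\rho_k^2\big(1+q^2+O(e^{-\sigma_k})\big),\qquad U_k=a\rho_k^2(q^2+T^2),\qquad 2f_k=\rho_k^2\big(\|\ell_k\|^2/a+aT^2\big).$$

Since $e^{-\sigma_k}=O(1/k)$, these formulas and (3.5) give all assertions but the last. For $z=0$, both projection inequalities are equalities, and so is (2.1). Expanding it gives
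$$D_{k+1}-D_k-\gamma_k(U_{k+1}-U_k)=O(f_{k+1}+\|\Delta_k\|^2),$$
and this is $O(f_k)$ by (2.2).

**Proof of (c).** The affine map in (3.6) has the fixed point $\ell^*(\sigma_k,\gamma_k)$, where

$$\ell^*(\sigma,\gamma)=(1-a\gamma)\big(I+(1-a\gamma)K\big)^{-1}\varphi .$$

By (3.2), $\ell^*=e^{-\sigma}(\pi X'+O(ac))$. Also $\partial_\sigma\ell^*=O(ce^{-\sigma})$, and

$$\partial_\gamma\ell^*=-a\big(I+(1-a\gamma)K\big)^{-2}\varphi=-ae^{-\sigma}\big((1-\kappa)\pi X'+O(ac)\big).$$

Hence $v=-(\langle\ell^*,X'\rangle+aTT')/\|X'\|^2$ satisfies the three stated estimates.

Let $\xi_k=\|\ell_k-\ell^*(\sigma_k,\gamma_k)\|/c(\sigma_k)$, which is $O(1/k)$. By (3.6),

$$\xi_{k+1}\le(1-a\underline\gamma)\xi_k+O\big(|\gamma_{k+1}-\gamma_k|/k+k^{-2}\big).$$

So $\sum\xi_k<\infty$ under the hypothesis of (c). Finally, (3.4) gives $v_k-v(\sigma_k,\gamma_k)=O(\xi_k+k^{-2})$. □

We shall choose $c$ as follows. Let $\tau_n=\log t_{2^n}$ and $\tau_*=\log(1+\underline\gamma/(2\bar\gamma))$. There is $n_0$ such that $\tau_*\le\tau_{n+1}-\tau_n=O(1)$ for $n\ge n_0$. Given a nonzero, nonnegative sequence $(\varepsilon_n)_{n\ge n_0}\in\ell^2$, put

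$$c(\sigma)=\sum_{n\ge n_0}\frac{\varepsilon_n}{\cosh(a(\sigma-\tau_n))}. \tag{3.7}$$

Then $|c'|\le ac$, $|c''|\le a^2c$, and $c\ge\varepsilon_n/2$ on $[\tau_n-1,\tau_{n+1}+1]$. By Cauchy–Schwarz, $\sup c^2+\int c^2\le K_a\sum\varepsilon_n^2$, with $K_a$ independent of $(\varepsilon_n)$. Thus $c$ satisfies (3.1) whenever $\sum\varepsilon_n^2$ is small enough.

The function $w$ will come from duality.

**Lemma 3.4.** *Let $(g_n)$ be a real sequence outside $BV+\ell^2$, and let $\eta>0$. There is a sequence $(h_n)$, vanishing for $n\le n_0$, with $\sup|h_n|\le\eta$ and $\sum(h_{n+1}-h_n)^2\le\eta^2$, such that the partial sums of $\sum g_n(h_{n+1}-h_n)$ are nonnegative and unbounded.*

*Proof.* Fix $N$. On finitely supported sequences vanishing for $n\le N$, consider

$$\mathcal J(h)=\sum g_n(h_{n+1}-h_n),\qquad\|h\|_*=\max\big(\|h\|_\infty,\|(h_{n+1}-h_n)\|_2\big).$$

Suppose that $\mathcal J$ is bounded. The Hahn–Banach theorem in $c_0\times\ell^2$ then gives $\mu\in\ell^1$ and $\nu\in\ell^2$ with
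$$\mathcal J(h)=\sum\mu_nh_n+\sum\nu_n(h_{n+1}-h_n).$$
Testing on unit sequences gives $(g-\nu)_{n-1}-(g-\nu)_n=\mu_n$ for $n>N$. So $g-\nu\in BV$, a contradiction.

For each $i\ge1$ we can thus find $h$, supported as far out as we wish, with $\|h\|_*\le\eta2^{-i-1}$ and $\mathcal J(h)\ge1$. Discard the increments preceding an index at which the partial sums of $\mathcal J(h)$ are minimal. The remaining increments have $\ell^2$-norm and absolute partial sums at most $\eta2^{-i}$. Their $g$-weighted partial sums are nonnegative and end at a value at least $1$. Concatenating such blocks of increments proves the lemma. □

*Proof of Theorem 3.1.* Sufficiency is Theorem 2.1. Suppose that (M) fails. The class $BV+\ell^2$ is stable under Lipschitz functions, so the sequence $g_n=m_n/(1-am_n/3)$ does not belong to it either. Take $(h_n)$ from Lemma 3.4 and put

$$S_n=1+a\sum_{j<n}g_j(h_{j+1}-h_j),\qquad w_n=\frac13+\frac{h_n}{S_n}.$$

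The sequence $(S_n)$ is unbounded and $S_n\ge1$. For small $\eta$ we have $|w_{n+1}-w_n|\le2|h_{n+1}-h_n|$. Direct substitution gives

$$S_{n+1}(1-am_nw_{n+1})=S_n(1-am_nw_n). \tag{3.8}$$

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,\tau_*/3]$ and to $1$ on $[2\tau_*/3,\infty)$. Set

$$w(\sigma)=\tfrac13+\sum_{n\ge n_0}(w_{n+1}-w_n)\chi(\sigma-\tau_n),\qquad\kappa=\tfrac14,$$

and define $c$ by (3.7) with $\varepsilon_n=a^{-2}|w_{n+1}-w_n|$. Then $|w'|+|w''|=O(a^2c)$, so (3.1) holds when $\eta$ is small.

Consider the orbit of Proposition 3.3. By (a), $w(\sigma_{2^n})=w_n$ for $n\ge n_0$. The numbers $c_n=c(\tau_n)$ are square summable, and (b) gives, for large $n$,

$$E_n=O(c_n^2\hat D_n),\qquad\hat U_n=(aw_n+O(2^{-n}))\hat D_n .$$

Sum the last identity in (b) over $I_n$ and apply Lemma 2.2. We obtain

$$\hat D_{n+1}(1-am_nw_{n+1})=\hat D_n(1-am_nw_n)\big(1+O(\alpha_nc_n+c_n^2+2^{-n})\big).$$

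The errors are summable by (F). Comparison with (3.8) shows that $\hat D_n/S_n$ has a positive limit. The orbit is therefore unbounded, although $0$ solves (SEP). □

*Proof of Theorem 3.2.* For $n\ge1$ we have $m_n=\gamma$, $s_n=\delta_n$, $\omega_n\le\delta_{n-1}$ and $\tilde s_n=O(n2^{-n/2})$. If $\sum\delta_n^4<\infty$, Theorem 2.1 applies.

Suppose that $\sum\delta_n^4=\infty$. There is a nonnegative sequence $(\varepsilon_n)$ of arbitrarily small $\ell^2$-norm with $\sum\delta_n^2\varepsilon_n=\infty$. Define $c$ by (3.7), and put

$$\theta(\sigma)=\int_{\sigma_1}^\sigma c,\qquad w=\tfrac13+a\sin\theta,\qquad\kappa=\tfrac14+\tfrac18\cos\theta .$$

These functions satisfy (3.1). Consider the orbit of Proposition 3.3. The steps change only $O(2^{n/2})$ times in $I_n$, so $\sum|\gamma_{k+1}-\gamma_k|/k<\infty$. Also $\sum c(\sigma_k)^2/k<\infty$, by (a) and (3.1).

Write $\simeq$ for equality up to a term bounded in $N$, and put $R_k=U_k/D_k$. By (b),

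$$\log D_N\simeq\sum_{k<N}\big(\log(1-\gamma_kR_k)-\log(1-\gamma_kR_{k+1})\big).$$

Group the two terms that contain $R_k$. Replacing $R_k$ by $aw(\sigma_k)$ changes their sum by $O(|\gamma_k-\gamma_{k-1}|/k)$, which is summable. With $\Psi(g,w)=ag/(1-agw)$, we conclude that

$$\log D_N\simeq\sum_{k<N}\int_{\sigma_k}^{\sigma_{k+1}}\Psi(\gamma_k,w)\,w'\,d\sigma. \tag{3.9}$$

Let $\delta(\sigma)=\delta_n$ on $[\sigma_{2^n},\sigma_{2^{n+1}})$, and define

$$\gamma_\pm=\gamma\pm\delta,\qquad v_\pm=v(\sigma,\gamma_\pm),\qquad\Psi_\pm=\Psi(\gamma_\pm,w),\qquad\mu_\pm=\frac{\gamma_\pm v_\pm}{\gamma_+v_++\gamma_-v_-}.$$

The block $I_n$ splits into pairs of runs, each pair consisting of $M_n$ steps $\gamma_+$ followed by $M_n$ steps $\gamma_-$. On one pair, $\sigma$, $w$, $w'$ and $\log v_\pm$ vary by $O(2^{-n/2})$. Freezing these quantities on each pair costs $O(2^{-n/2})$ over the whole block. By (c), the two runs have $\sigma$-lengths $M_n\gamma_\pm v_\pm$, up to errors that are summable over all pairs. Thus (3.9) becomes

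$$\log D_N\simeq\int_{\sigma_1}^{\sigma_N}(\mu_+\Psi_++\mu_-\Psi_-)\,w'\,d\sigma .$$

We have $\Psi_+-\Psi_-=2a\delta(1+O(a))$, and (c) gives

$$\mu_+-\frac{\gamma_+}{2\gamma}=\frac{\gamma_+\gamma_-(v_+-v_-)}{2\gamma(\gamma_+v_++\gamma_-v_-)}=\frac{\gamma_+\gamma_-}{2\gamma^2}\,a\delta\,(\kappa+O(a)).$$

With $\beta=\delta^2(1-\delta^2/\gamma^2)$, it follows that

$$\mu_+\Psi_++\mu_-\Psi_-=\frac{\gamma_+\Psi_++\gamma_-\Psi_-}{2\gamma}+a^2\beta\,(\kappa+O(a)).$$

The first term on the right is a smooth function of $(\delta,w)$ alone. Since $\delta$ is monotone, taking a primitive in $w$ and summing by parts shows that its integral against $w'$ stays bounded.

For the second term, we have $w'=ac\cos\theta$ and
$$\kappa\cos\theta=\tfrac1{16}+\tfrac14\cos\theta+\tfrac1{16}\cos2\theta.$$
As $\beta$ has bounded variation and $c=\theta'$, the last two terms also give bounded integrals. Consequently,

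$$\log D_N\simeq a^3\int_{\sigma_1}^{\sigma_N}\big(\tfrac1{16}+O(a)\big)\beta\,c\,d\sigma .$$

For large $n$, the interval $[\sigma_{2^n},\sigma_{2^{n+1}})$ contributes at least a fixed positive multiple of $\delta_n^2\varepsilon_n$. Hence $D_N\to\infty$. □

## 4. Some special cases

Condition (1.1) remains in force. In 4.2 and 4.3 we fix $\gamma\in(0,2/\lambda)$ and a nonnegative nonincreasing sequence $(\delta_k)$ with $\delta_1<\min(\gamma,2/\lambda-\gamma)$.

**4.1. Monotone steps and their perturbations.** Suppose that

$$\gamma_k=b_k+e_k,\qquad(b_k)\in BV,\qquad\sum e_k^2/k<\infty .$$

The oscillations of $(b_k)$ on the blocks $I_n$ are summable, and the root mean squares of $(e_k)$ on these blocks are square summable. Hence $(s_n)$ and $(m_n-b_{2^n})$ belong to $\ell^2$, and Theorem 2.1 applies.

The case $e_k=0$ contains [10, Theorem 2.1] and doubles its range of steps. The bound $2/\lambda$ cannot be reached: for $C=\mathbb R$, $Q=\{0\}$, $A=\sqrt\lambda$ and $\gamma_k=2/\lambda$, one has $x_{k+1}=-x_k$.

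**4.2. Arbitrary perturbations of a constant step.** *All sequences with $|\gamma_k-\gamma|\le\delta_k$ are admissible if and only if $\sum\delta_k^2/k<\infty$.*

Sufficiency follows from 4.1. If the series diverges, take $\gamma_k=\gamma+(-1)^n\delta_{2^{n+1}}$ on $I_n$. Then $s_n=0$, so (F) holds. The increments of $(m_n)$ are not square summable, so (M) fails, and Theorem 3.1 gives an unbounded orbit.

**4.3. Perturbations with cancellation.** *Let $\gamma_k=\gamma+\delta_k\xi_k$, where $|\xi_k|\le1$ and $\sum_{j\le k}\xi_j=O(k/\log^2k)$. If $\sum\delta_k^4/k<\infty$, then $(\gamma_k)$ is admissible.*

Indeed, Abel summation bounds the sum of $\delta_k\xi_k$ over any subinterval of $I_n$ by $O(2^n/n^2)$. Therefore

$$m_n=\gamma+O(n^{-2}),\qquad\tilde s_n=O(1/n),\qquad\omega_n\le\delta_{2^{n-1}}+O(n^{-2}),$$

and both (F) and (M) hold. Theorem 3.2 shows that $4$ cannot be replaced by a larger exponent in this statement.

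The hypothesis on $(\xi_k)$ covers $(-1)^k$ and every periodic sequence in $[-1,1]$ with mean zero. By Hoeffding's inequality and the Borel–Cantelli lemma, it also covers almost every realization of independent centered variables in $[-1,1]$. The exceptional null set does not depend on the problem.

For amplitudes of order $(\log k)^{-\alpha}$, the exact thresholds are thus $\alpha>1/2$ for the class in 4.2 and $\alpha>1/4$ for the class in 4.3.

Theorems 2.1 and 3.1 decide admissibility for every step sequence satisfying (1.1) and (F). We have not classified all sequences that violate (F). In particular, for the individual choices of alternating or random signs, we have proved only that $\sum\delta_k^4/k<\infty$ is sufficient.
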